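# Personalized Federated Learning via Tempered Variational Inference: Linear Speedup and Minimax Rates under Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

pFedBayes trains one Bayesian neural network per client and ties the networks together through a learned Gaussian prior. Its known error bound does not improve with the number of clients. We prove an oracle inequality for the same estimator in which, for any KL weight $\zeta>1$, parameters that can be shared are paid for by all $Nn$ samples. Only the remaining parameters are paid for by the $n$ local samples. For Hölder-smooth clients, we determine the minimax rate up to logarithms under every bound on the tail of the between-client covariance spectrum. pFedBayes with a selected width attains all these rates at once. With no similarity between clients, $N\ge\log^3(3n)$ clients suffice to remove every logarithm from the known rate. Finally, we show that tempering is necessary: at $\zeta=1$, the error can decay only as $N^{-1/2}$ when every fixed $\zeta>1$ gives $N^{-1}$, both up to logarithms.

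## 1 Introduction

In personalized federated learning (PFL), each of $N$ clients has a small sample from its own distribution and wants its own predictor. Clients cooperate in the hope that their problems have something in common. What they share is usually unknown.

Zhang et al. (2022) introduced pFedBayes for this setting. Each client fits a mean-field Gaussian distribution over the $T$ parameters of a network, penalized by $\zeta$ times its KL divergence from a distribution learned by the server. Their Theorem 1 bounds the averaged Hellinger error by

$$
C\varepsilon_n^2+C'r_n+\frac{C''}{N\zeta}\sum_{i=1}^N\xi_n^i. \tag{1}
$$

Here $r_n$ is of order $TL/n$ up to a logarithm, $L$ is the depth, and $\varepsilon_n^2=r_n\log^{2\delta}n$ with $\delta>1$. The $\xi_n^i$ are squared uniform approximation errors, and $C',C''$ are diverging sequences. For $\beta$-Hölder functions and intrinsic dimension $d$, they deduce the rate $n^{-a}\log^{2\delta'}n$, where $\delta'>1$ and

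$$a=\frac{2\beta}{2\beta+d}.$$

A client can reach this rate without communicating. Moreover, (1) stays the same when all clients are identical and $N\to\infty$. Does the learned prior help, and does it help as much as any method could? We answer both questions positively when $\zeta>1$.

### 1.1 Main Contributions

First, we prove an oracle inequality with linear speedup (Theorem 1). If the clients are well approximated by networks that differ in $k$ unknown coordinates, the estimation error is of order $(k+T/N)L/n$ up to a logarithm. No diverging constants occur, and approximation error is measured in $L^2$.

Next, we treat Hölder-smooth clients. Let $\Delta_k$ be the mean squared distance of the regression functions from the best $k$-dimensional affine subspace of $L^2$. Up to logarithms, pFedBayes attains

$$
\min\Big\{n^{-a},\ \min_{0\le k<N}\Big[\Delta_k+\frac kn+\Big(\frac{k+1}{Nn}\Big)^a\Big]\Big\}.
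$$

We prove a matching lower bound for every sequence of constraints on the $\Delta_k$ (Theorems 2 and 3). The branch $n^{-a}$ holds with no logarithm once $N\ge\log^3(3n)$. A penalized choice of width achieves these rates without knowledge of the heterogeneity (Theorem 5).

Finally, we prove that the linear speedup fails at $\zeta=1$ (Theorem 4).

### 1.2 Related Works

**Bayesian federated learning.** Zhang et al. (2023) retain (1) and add sparse and clustered variants. Chen, Liu et al. (2023) and Kim and Hospedales (2025) prove Hellinger bounds for other Bayesian federated models. This line of work builds on Bai et al. (2020). To our knowledge, it contains no heterogeneity-dependent rate with a matching lower bound.

**Learned priors and tempered posteriors.** That the cost of a learned prior can be spread over tasks is a known principle of PAC-Bayesian multi-task learning (Pentina and Lampert, 2014). For bounded losses and hyper-posteriors, Zakerinia and Lampert (2025) give fast-rate generalization bounds, and Riou et al. (2023) bound the excess risk on a new task. We apply the principle to a point-estimated, possibly degenerate prior and an unbounded loss. Our exponential moment argument for $\zeta>1$ comes from the theory of fractional posteriors (Bhattacharya et al., 2019; Alquier and Ridgway, 2020). Discretizing hyperparameters is also standard (Donnet et al., 2018).

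**Minimax rates for related tasks.** Chen, Zheng et al. (2023) compare pooled and local training in parametric PFL, and Duan and Wang (2023) adapt to unknown task similarity. Cai et al. (2026) obtain sharp rates for shared subspace estimation. Koudstaal et al. (2019) study low-rank nonparametric regression, and Yan and Yao (2026) give minimax rates for functional principal components. Ren et al. (2026) analyze a two-stage deep network estimator for grouped data. Our target is the client functions themselves, with no eigengap or prescribed division into shared and personal parameters.

**Network approximation.** We use local Taylor polynomials and approximate multiplication (Yarotsky, 2017; Schmidt-Hieber, 2020), restricted to occupied cells (Nakada and Imaizumi, 2020). Storing $M^2$ values in a network of width $M$ follows Kohler and Langer (2021) and Lu et al. (2021). Assigning different precisions to different scales goes back to Birman and Solomjak (1967).

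## 2 Personalized Bayesian Federated Learning Model

Client $i\in\{1,\dots,N\}$ holds a dataset $D^i$ of $n$ pairs

$$y_j^i=f^i(x_j^i)+\varepsilon_j^i,\qquad x_j^i\sim P_X^i,\qquad \varepsilon_j^i\sim\mathcal N(0,1).$$

All inputs and noises are independent. Inputs lie in $[0,1]^{s_0}$, responses are scalar, and the known noise variance is normalized to one. We write $\|\cdot\|_i$ for the norm of $L^2(P_X^i)$.

Let $f_\theta$, $\theta\in\mathbb R^T$, be a fully connected network with $L$ hidden layers and an affine output layer. Put $g_\theta^i=f_\theta-f^i$. The log-likelihood ratio of the truth to the model is

$$l^i(\theta)=\sum_{j=1}^n\Big[\tfrac12g_\theta^i(x_j^i)^2-\varepsilon_j^i\,g_\theta^i(x_j^i)\Big].$$

Let $\mathcal Q$ be the family of product Gaussian distributions on $\mathbb R^T$. Let $\mathcal Q_w\subset\mathcal Q$ consist of those whose means and standard deviations are bounded in absolute value by $B\ge1$. For $\zeta\ge1$, the two-level problem of pFedBayes is equivalent to minimizing

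$$
\mathcal J(w,q)=\frac1{Nn}\sum_{i=1}^N\Big[\mathbb E_{q^i}l^i(\theta)+\zeta\,\mathrm{KL}(q^i\|w)\Big]
$$

over $w\in\mathcal Q_w$ and $q^1,\dots,q^N\in\mathcal Q$. The unknown $f^i$ enter only through an additive term that does not depend on $(w,q)$.

We include zero variances. This leaves the infimum unchanged and ensures that it is attained, because $\mathcal J$ is lower semicontinuous and has bounded sublevel sets by Lemma A.1(b). Let $(w^\star,\hat q)$ be a measurable minimizer, with value $\mathcal J^\star$.

## 3 Theoretical Analysis

We give the oracle inequality, then the minimax rates, and then the role of $\zeta$. All proofs are in the Appendices.

### 3.1 Oracle Inequality

**Assumption 1.** Every hidden layer has width $M$. The activation $\sigma$ is $1$-Lipschitz and $|\sigma(0)|\le1$.

**Assumption 2.** For some $F\ge1$, $\|f^i\|_\infty\le F$ for all $i$.

With $u(t)=1-e^{-t^2/8}$, the squared Hellinger distance and the averaged generalization error are

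$$
\mathsf d_i^2(\theta)=\mathbb E_{X\sim P_X^i}\,u\big(g_\theta^i(X)\big),\qquad
\mathcal R=\frac1N\sum_{i=1}^N\mathbb E_{\hat q^i}\mathsf d_i^2(\theta).
$$

This is the error bounded in (1). It also controls the $L^2$ error. Indeed,

$$t^2\le(8+t^2)u(t), \tag{2}$$

so $f_\theta$ clipped to $[-F,F]$ has squared $L^2(P_X^i)$ error at most $(8+4F^2)\mathsf d_i^2(\theta)$.

Define $H=TL\log(2BFTNn)$ and the deterministic oracle value

$$
\mathcal A=\inf_{w\in\mathcal Q_w,\ q^i\in\mathcal Q}\ \frac1N\sum_{i=1}^N\Big[\frac12\mathbb E_{q^i}\|g_\theta^i\|_i^2+\frac\zeta n\mathrm{KL}(q^i\|w)\Big].
$$

The expression inside the infimum is $\mathbb E\mathcal J(w,q)$, so

$$\mathbb E\mathcal J^\star\le\mathcal A. \tag{3}$$

Because $w^\star$ depends on the data, we need a change of measure that is uniform over $\mathcal Q_w$. Put $U^i=\sum_j(1+(\varepsilon_j^i)^2)$. Call functions $h^i(\theta)=h^i(\theta,D^i)$ *admissible* if, for all $i,\theta,\theta'$,

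1. $\mathbb Ee^{h^i(\theta)}\le1$;
2. $h^i(\theta)\le U^i$;
3. $|h^i(\theta)-h^i(\theta')|\le10U^i(1+\|g_\theta^i\|_\infty+\|g_{\theta'}^i\|_\infty)\|f_\theta-f_{\theta'}\|_\infty$.

The first lemma charges for the learned prior once for the whole federation.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $h^1,\dots,h^N$ be admissible. There are an absolute constant $C_1$ and a random variable $Z\ge0$ with $\mathbb Ee^{Z/8}\le2$ such that, simultaneously for all $w\in\mathcal Q_w$ and $q^i\in\mathcal Q$,*

$$\sum_i\mathbb E_{q^i}h^i\le\sum_i\mathrm{KL}(q^i\|w)+C_1H+Z.$$

The second shows that shared coordinates contribute nothing to the KL part of $\mathcal A$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. If $\theta_1,\dots,\theta_N\in[-B,B]^T$ agree outside a set of $k$ coordinates, then, for an absolute constant $C$,*

$$\mathcal A\le\frac1{2N}\sum_i\|f_{\theta_i}-f^i\|_i^2+C\zeta\,\frac{kL\log(2BFTn)}n.$$

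**Theorem 1.** *Let Assumptions 1 and 2 hold, and set*

$$\mathcal E=\mathcal A+(C_1+6)\frac{\zeta H}{Nn}.$$

*If $\zeta>1$, then*

$$\mathbb E\mathcal R\le\frac{\zeta}{4(\zeta-1)}\,\mathcal E. \tag{4}$$

*For every $\zeta\ge1$ and an absolute constant $C$,*

$$\mathbb E\mathcal R\le\min\Big\{2\sqrt{\mathcal E},\ \frac{\mathcal A}2+C\frac{TL\log(2BFTn)}n\Big\}. \tag{5}$$

For fixed $\zeta>1$, Lemma 2 turns (4) into

$$
\mathbb E\mathcal R\le C_\zeta\inf_{k,\ \theta_1,\dots,\theta_N}\Big\{\frac1N\sum_i\|f_{\theta_i}-f^i\|_i^2+\Big(k+\frac TN\Big)\frac{L\log(2BFTNn)}n\Big\},
$$

where the infimum is over the configurations in Lemma 2. Thus pFedBayes pays locally only for the coordinates that need to be personal.

**Remark 1.** Taking $k=T$ in Lemma 2 and using (5) gives

$$\mathbb E\mathcal R\le\frac1{4N}\sum_i\xi_n^i+C\zeta\,\frac{TL\log(2BFTn)}n.$$

For fixed $\zeta,B,F$, with $M\ge2$ and $T\le n$, Markov's inequality recovers (1). Theorem 1 also applies to approximate minimizers after their expected optimization error is added to $\mathcal A$, since its proof uses optimality only through (3).

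### 3.2 Minimax Rates

Let $p=\lceil\beta\rceil-1$. The ball $\mathcal H^\beta(F)$ consists of functions on $[0,1]^{s_0}$ whose derivatives of order at most $p$ are bounded by $F$, and whose derivatives of order $p$ are $(\beta-p)$-Hölder with constant $F$.

**Assumption 3.** The activation is ReLU and every $f^i$ belongs to $\mathcal H^\beta(F)$. All $P_X^i$ are supported on a set $\mathcal X$ that can be covered by $K_0h^{-d}$ cubes of side $h$ for every $h\in(0,1]$, where $d>0$.

In results using Assumption 3, constants may depend on $\beta,d,s_0,F,K_0$.

Let $\nu=N^{-1}\sum_iP_X^i$, and let $\kappa\ge1$ satisfy $P_X^i\le\kappa\nu$ for all $i$. For a common input distribution, $\kappa=1$. With $\bar f=N^{-1}\sum_if^i$, define

$$\Gamma_{ii'}=\frac1N\langle f^i-\bar f,\ f^{i'}-\bar f\rangle_{L^2(\nu)}.$$

Let $\lambda_1\ge\dots\ge\lambda_N=0$ be the eigenvalues of $\Gamma$, and put $\Delta_k=\sum_{j>k}\lambda_j$.

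**Lemma 3.** *Under Assumptions 1–3, there is $c_0\ge1$ such that the following holds whenever $L\ge c_0\log(3Nn)$, $B\ge(3Nn)^{c_0}$ and $1\le J\le Nn$.*

*(a) If $M\ge c_0\sqrt J$, then $\mathcal A\le C(J^{-2\beta/d}+\zeta J/n)$.*

*(b) If $0\le k<N$ and $M\ge c_0(\sqrt{(k+1)J}+k)$, then*

$$\mathcal A\le C\kappa\Big(J^{-2\beta/d}+\Delta_k+\frac\zeta n\sum_{j=1}^k\log(e+n\lambda_j)\Big).$$

Fix $c_\star\ge c_0$ and take

$$L=\lceil c_\star\log(3Nn)\rceil,\qquad B=(3Nn)^{c_\star}. \tag{6}$$

Write $\mathcal L=\log^3(3Nn)$, and let $\mathcal M$ be the set of powers of two in $[1,Nn]$. Define

$$
\rho_{\rm loc}=\Big(\frac{1+\mathcal L/N}n\Big)^a,\qquad
\rho_k=\Delta_k+\frac1n\sum_{j=1}^k\log(e+n\lambda_j)+\Big(\frac{(k+1)\mathcal L}{Nn}\Big)^a.
$$

**Theorem 2.** *Let Assumptions 1–3 and (6) hold, and fix $\zeta>1$. For some width $M\in\mathcal M$,*

$$\mathbb E\mathcal R\le C\min\Big\{\rho_{\rm loc},\ \kappa\min_{0\le k<N}\rho_k\Big\}, \tag{7}$$

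*where $C$ also depends on $\zeta$ and $c_\star$. In particular, if $N\ge\log^3(3n)$, then*

$$\mathbb E\mathcal R\le Cn^{-2\beta/(2\beta+d)}.$$

The three terms of $\rho_k$ account for the discarded directions, the $k$ personal coefficients, and the $k+1$ shared functions.

For the lower bound, take any sequence $\delta_0\ge\dots\ge\delta_{N-1}=0$. Let $\mathcal F(\delta)$ be the set of $(f^1,\dots,f^N)\in\mathcal H^\beta(F)^N$ with $\Delta_k\le\delta_k$ for all $k$. Put

$$
\rho(\delta)=\min\Big\{n^{-a},\ \min_{0\le k<N}\Big[\delta_k+\frac kn+\Big(\frac{k+1}{Nn}\Big)^a\Big]\Big\}.
$$

**Theorem 3.** *Let $d\le s_0$ be a positive integer, and let every $P_X^i$ be uniform on $[0,1]^d\times\{0\}^{s_0-d}$. Any procedure that sees all the data and returns a distribution over functions for each client satisfies*

$$\sup_{\mathcal F(\delta)}\mathbb E\mathcal R\ge c\,\rho(\delta).$$

*The constant $c>0$ does not depend on $N$, $n$ or $\delta$.*

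In this setting $\kappa=1$ and $\lambda_j\le F^2$, so (7) is at most $C\mathcal L\rho(\delta)$ on $\mathcal F(\delta)$. Together with Theorem 5, this identifies $\rho(\delta)$ as the minimax rate up to logarithms. Some special cases follow.

| Relation between clients | Rate $\rho(\delta)$ |
|---|---|
| Identical functions | $(Nn)^{-a}$ |
| Total variance $\Delta_0\le v$ | $\min\{n^{-a},\ v+(Nn)^{-a}\}$ |
| Unknown $k$-dimensional affine subspace | $\min\{n^{-a},\ k/n+((k+1)/(Nn))^a\}$ |
| No relation | $n^{-a}$ |

In the last row, the bounds match up to a constant when $N\ge\log^3(3n)$.

### 3.3 Necessity of Tempering

The divergence of the factor in (4) as $\zeta\downarrow1$ reflects the behavior of the estimator.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $1\le\zeta\le1+N^{-1/2}$. For an absolute constant $c>0$, every measurable minimizer satisfies*

$$\mathbb E\mathcal R\ge\frac{c}{n\sqrt N\log(2Nn)}-\mathcal E.$$

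For example, fix $n$ and the network, and let every $f^i$ equal $f_{\theta_0}$ with $\|\theta_0\|_\infty\le B$. Then $\mathcal A=0$. Theorems 1 and 4 give, for large $N$,

$$
\frac{c'}{\sqrt N\log N}\le\mathbb E\mathcal R\le C\sqrt{\frac{\log N}N}\quad(\zeta=1),
\qquad
\mathbb E\mathcal R\le C_\zeta\frac{\log N}N\quad(\zeta>1).
$$

**Remark 2.** At $\zeta=1$, the server mistakes chance variation between clients for heterogeneity. The $N^{-1/2}$ fluctuation of a variance estimate at the boundary is classical in parametric models (Self and Liang, 1987). Theorem 4 establishes the effect for global minimizers of the nonconvex network objective. It concerns the posterior-averaged error $\mathcal R$, and makes no claim about the posterior mean.

## 4 Algorithm

The width in Theorem 2 depends on the unknown spectrum. We select it by penalizing the variational objective, in the spirit of Chérief-Abdellatif (2020) and Ohn and Lin (2024). A subscript $M$ denotes a quantity at width $M$.

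1. Solve the pFedBayes problem for each $M\in\mathcal M$, with $L$ and $B$ as in (6).
2. Each client reports its final objective value at each width.
3. The server selects
$$\hat M\in\arg\min_{M\in\mathcal M}\Big\{\mathcal J_M^\star+\frac{\zeta C_1H_M}{Nn}\Big\}.$$

The unknown additive term in $\mathcal J_M^\star$ is the same at all widths, so the last step uses only observed quantities.

**Theorem 5.** *Under the conditions of Theorem 2, the estimator at width $\hat M$ satisfies (7).*

The procedure does not use $\kappa$, $k$ or the $\lambda_j$. It depends on $\beta$ and $d$ only through the requirement $c_\star\ge c_0$.

## 5 Conclusions

With $\zeta>1$, the learned prior of pFedBayes gives a linear speedup on shared parameters. For smooth clients with a common input distribution, it attains the minimax rate up to logarithms under every spectral heterogeneity constraint. At $\zeta=1$, the linear speedup fails.

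As in Zhang et al. (2022), the results concern minimizers of the variational objective, and we do not analyze the convergence of gradient training. Whether the remaining logarithms in (7) can be removed is left open.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

We begin with two estimates.

**Lemma A.1.** *(a) Let $\theta\sim q\in\mathcal Q$, where the means and standard deviations of $q$ are bounded by $b\ge1$. Obtain $\theta'$ by adding independent centered Gaussians with standard deviations at most $s\le1$. Then*

$$\mathbb E\big[(1+\|g_\theta^i\|_\infty+\|g_{\theta'}^i\|_\infty)\|f_\theta-f_{\theta'}\|_\infty\big]\le\Lambda(b)s,$$

*where $\Lambda(b)=(2bFT)^{CL}$ and $C$ is absolute.*

*(b) If $w\in\mathcal Q_w$, $q\in\mathcal Q$ and $\mathrm{KL}(q\|w)\le t$ with $t\ge1$, then the means and standard deviations of $q$ are bounded by $3B\sqrt t$.*

*Proof.* (a) Put $W=\max(M,s_0)+2$. If $\|\theta\|_\infty,\|\theta'\|_\infty\le r$ with $r\ge1$, induction over layers gives

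$$\|f_\theta\|_\infty\le(rW)^{L+1},\qquad
\|f_\theta-f_{\theta'}\|_\infty\le(L+1)(rW)^{L+1}\|\theta-\theta'\|_\infty.$$

Let $G$ be the maximum of $1$ and the absolute values of the $2T$ standard Gaussians generating $\theta$ and $\theta'$. We may take $r=3bG$, and $\|\theta-\theta'\|_\infty\le sG$. The expectation is therefore at most

$$(3+2F)(L+1)(3bW)^{2L+2}\,s\,\mathbb EG^{2L+3}.$$

Now use $\mathbb EG^{2L+3}\le3T(2L+4)^{L+2}$ and $L,W\le T+2$.

(b) Consider a coordinate with law $\mathcal N(\mu,\tau^2)$ under $w$. If $\tau=0$, it is the same point mass under $q$. Otherwise, write its law under $q$ as $\mathcal N(m,v\tau^2)$. Then

$$(m-\mu)^2/\tau^2+(v-1-\log v)\le2t.$$

Both summands are nonnegative, and $\log v\le v/2$. Hence $|m|\le B+B\sqrt{2t}$ and $v\le4t+2$. ∎

We now prove Lemma 1. Put $U=\sum_iU^i$ and $Z_2=(U-3Nn)_+$. Since

$$\mathbb Ee^{(U-3Nn)/4}=(\sqrt2e^{-1/2})^{Nn}\le1,$$

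we have $\mathbb Ee^{Z_2/4}\le2$. The variable $Z$ below will be at least $Z_2$. If $\sum_i\mathrm{KL}(q^i\|w)\ge3Nn$, the claim then follows from $h^i\le U^i$. Otherwise, Lemma A.1(b) bounds the parameters of every $q^i$ by $b=6B\sqrt{Nn}$.

*Smoothing.* Set $s=1/(10Nn\Lambda(b))$. Convolve $w$ and each $q^i$ with $\mathcal N(0,s^2I)$, obtaining $\tilde w$ and $\tilde q^i$. Data processing, admissibility and Lemma A.1(a) give

$$
\mathrm{KL}(\tilde q^i\|\tilde w)\le\mathrm{KL}(q^i\|w),\qquad
\sum_i\big|\mathbb E_{q^i}h^i-\mathbb E_{\tilde q^i}h^i\big|\le\frac U{Nn}\le3+Z_2. \tag{A.1}
$$

*Discretization.* Put $\epsilon=1/(NT)$. Let $\mathcal W$ consist of the product Gaussians with means in $[-B,B]\cap\epsilon s\mathbb Z$ and standard deviations in $(0,4B]\cap\epsilon s\mathbb Z$. This set is deterministic, and

$$\log|\mathcal W|\le2T\log\frac{4B}{\epsilon s}\le CH.$$

A coordinate $\mathcal N(\mu,\tau^2)$ of $\tilde w$ has $s\le\tau\le2B$. Choose grid values with $|\mu'-\mu|\le\epsilon s$ and $\tau+\epsilon s\le\tau'\le\tau+2\epsilon s$. The supremum of the log density ratio of $\mathcal N(\mu,\tau^2)$ to $\mathcal N(\mu',\tau'^2)$ is

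$$\log\frac{\tau'}\tau+\frac{(\mu-\mu')^2}{2(\tau'^2-\tau^2)}\le3\epsilon.$$

Thus some $w'\in\mathcal W$ satisfies

$$\sum_i\mathrm{KL}(\tilde q^i\|w')\le\sum_i\mathrm{KL}(\tilde q^i\|\tilde w)+3. \tag{A.2}$$

*Change of measure.* Define

$$Z_1=\Big(\log\frac1{|\mathcal W|}\sum_{w''\in\mathcal W}\prod_i\mathbb E_{w''}e^{h^i}\Big)_+.$$

Independence of the clients and $\mathbb Ee^{h^i(\theta)}\le1$ give $\mathbb Ee^{Z_1}\le2$. The Donsker–Varadhan inequality $\mathbb E_qh\le\mathrm{KL}(q\|w)+\log\mathbb E_we^h$ yields

$$\sum_i\mathbb E_{\tilde q^i}h^i\le\sum_i\mathrm{KL}(\tilde q^i\|w')+\log|\mathcal W|+Z_1.$$

Combine this with (A.1) and (A.2), and set $Z=Z_1+Z_2$. Cauchy–Schwarz gives $\mathbb Ee^{Z/8}\le2$. ∎

By Jensen's inequality, $\mathbb EZ\le6$. We also have $H\ge1$.

### A.2 Proof of Lemma 2

On each shared coordinate, let $w$ and all $q^i$ be the point mass at the common value. This settles the case $k=0$.

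On each other coordinate $m$, use $\mathcal N(0,B^2)$ for $w$ and $\mathcal N(\theta_{i,m},s^2)$ for $q^i$, with $s=1/(n\Lambda(B))$. Then

$$\mathrm{KL}(q^i\|w)\le k\big(\log(B/s)+\tfrac12\big).$$

Lemma A.1(a) gives $\mathbb E_{q^i}\|g_\theta^i\|_i^2\le\|g_{\theta_i}^i\|_i^2+1/n$. Insert both bounds into the definition of $\mathcal A$. ∎

### A.3 Proof of Lemma 3

**Grids.** Choose an integer $\ell\ge1$ with $J\le2^{\ell d}\le2^dJ$, and put $\eta=2^{-2\ell\beta}/(8N\ell)$. For a shift $\omega\in[0,1)^{s_0}$, define coordinatewise

$$r_0(x)=\frac{x+\omega}2,\qquad Q_m(x)=\lfloor2^mr_0(x)\rfloor,\qquad r_m(x)=2^mr_0(x)-Q_m(x).$$

The level sets of $Q_m$ are nested cells of side $2^{1-m}$. At most $C2^{md}$ of them meet $\mathcal X$, and we call these *occupied*.

Let $\mathcal G$ be the set on which every coordinate of $r_1,\dots,r_\ell$ is at most $1-2\eta$. For uniform $\omega$, each such coordinate is uniform on $[0,1)$. We can therefore fix $\omega$ with

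$$\nu(\mathcal G^c)\le2s_0\ell\eta. \tag{A.3}$$

Choose a point of $\mathcal X$ in each occupied cell. Let $\Pi_mf$ equal, on each occupied level-$m$ cell, the degree-$p$ Taylor polynomial of $f$ at that point. This operator is linear. Set $\Pi_0=0$. There is $C_0$ such that, for $f\in\mathcal H^\beta(F)$ and $m\ge1$:

- $|f-\Pi_mf|\le C_02^{-m\beta}$ on $\mathcal X$;
- the coefficients of $\Pi_mf$, as a polynomial in $r_m$, are bounded by $C_0$;
- the corresponding coefficients of $(\Pi_m-\Pi_{m-1})f$ are bounded by $C_02^{-m\beta}$.

The first two statements follow from Taylor's formula, and they cover $m=1$ in the third after enlarging $C_0$. For $m\ge2$, the derivative of order $\alpha$ of the difference of the two polynomials is $O(2^{-m(\beta-|\alpha|)})$ at the chosen point. Passing to the variable $r_m$ multiplies it by $2^{(1-m)|\alpha|}$.

**A network with a table of weights.** Write $[t]$ for $t$ clipped to $[-1,1]$.

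**Lemma A.2.** *Let $1\le m\le\ell$ and $K\ge1$. There is a ReLU network with outputs $\psi_1,\dots,\psi_K$, width at most $C(\sqrt{K2^{md}}+K)$ and depth at most $C(m+\log(1/\eta))$, with the following properties.*

*It has one free weight $\vartheta_{Q,j,\alpha}$ for each occupied level-$m$ cell $Q$, each $j\le K$ and each $|\alpha|\le p$. All other parameters are fixed and bounded by $(K2^m/\eta)^C$. For all real values of the free weights, $|\psi_j|\le C$ everywhere, and*

$$\Big|\psi_j(x)-\sum_{|\alpha|\le p}[\vartheta_{Q_m(x),j,\alpha}]\,r_m(x)^\alpha\Big|\le C\eta\qquad(x\in\mathcal X\cap\mathcal G).$$

*Proof.* Values can be carried across layers using $t=t_+-(-t)_+$.

*Step 1: locate the cell.* Coordinatewise, $r_{t+1}=2r_t-\mathbf 1\{r_t\ge1/2\}$. Replace the indicator by

$$\big((r_t-\tfrac12)/\eta+1\big)_+-\big((r_t-\tfrac12)/\eta\big)_+.$$

This is exact unless $r_t\in(1/2-\eta,1/2)$, which would force $r_{t+1}>1-2\eta$. Thus bounded width and depth $O(m)$ suffice to compute, exactly on $\mathcal G$, both $r_m$ and the integer code

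$$z=\sum_{t=1}^{s_0}2^{m(t-1)}(2^mr_0-r_m)_t.$$

*Step 2: read the table.* Let $J_m$ be the number of occupied cells. Put $P=\lceil\sqrt{J_m/K}\rceil$ and $A=\lceil J_m/P\rceil$. Sort the occupied codes, and append the next larger integers until there are $AP$ codes. Label them $z_{b,t}$, $b\le A$, $t\le P$, in lexicographic order. Appended codes receive table entries zero.

For integers $z,z'$, we have $\mathbf 1\{z\ge z'\}=(z-z'+1)_+-(z-z')_+$. Two layers therefore produce neurons

$$\chi_b=\mathbf 1\{z_{b,1}\le z\le z_{b,P}\}.$$

Next compute

$$
\pi_t=\Big|z-\sum_bz_{b,t}\chi_b\Big|,\qquad
o_{t,j,\alpha}=\Big(1+\sum_b\vartheta_{(b,t),j,\alpha}\chi_b\Big)_+.
$$

Each free weight appears exactly once. If $z=z_{b_0,t_0}$, then $\pi_{t_0}=0$ and $\pi_t\ge1$ for $t\ne t_0$. Hence

$$\sum_t\big(\min\{o_{t,j,\alpha},2\}-2\pi_t\big)_+-1=[\vartheta_{(b_0,t_0),j,\alpha}].$$

This step has bounded depth and width $O(A+KP)=O(\sqrt{KJ_m}+K)$.

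*Step 3: evaluate the polynomials.* Clip the computed coefficients to $[-1,1]$ and the computed coordinates of $r_m$ to $[0,1]$. This changes nothing on $\mathcal X\cap\mathcal G$.

There is a ReLU network $[0,1]^2\to[0,1]$ of bounded width, bounded weights and depth $O(\log(1/\eta))$ that approximates multiplication uniformly within $\eta$ (Schmidt-Hieber, 2020, Lemma A.2). Apply it at most $p$ times to the positive and negative parts of each coefficient, and sum. This uses width $O(K)$ and incurs error $O(\eta)$. The clipping keeps the outputs bounded everywhere. ∎

We have $\ell+\log(1/\eta)\le C\log(3Nn)$. For large enough $c_0$, both constructions below therefore fit the stated architecture, after padding with zero weights and with identity layers at the input. Every parameter not given a distribution below is the same point mass under $w$ and all $q^i$.

**Proof of (a).** Run the networks of Lemma A.2 with $K=1$ and $m=1,\dots,\ell$ in parallel. Call their outputs $\psi^{(m)}$, and return

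$$\sum_{m=1}^\ell C_02^{-m\beta}\psi^{(m)}.$$

The total width is at most $C\sum_m2^{md/2}\le C\sqrt J$.

Under $w$, give each table weight the law $\mathcal N(0,1)$. Under $q^i$, give each level-$m$ table weight standard deviation

$$s_m=2^{-(\beta+1)(\ell-m)}.$$

Its mean is the corresponding coefficient of $(\Pi_m-\Pi_{m-1})f^i$ divided by $C_02^{-m\beta}$, which lies in $[-1,1]$. Therefore

$$\mathrm{KL}(q^i\|w)\le C\sum_{m=1}^\ell2^{md}(1+\ell-m)\le CJ.$$

For $x\in\mathcal X\cap\mathcal G$, the polynomials at the means telescope to $\Pi_\ell f^i(x)$. Clipping is $1$-Lipschitz, so Minkowski's inequality gives

$$\big(\mathbb E_{q^i}g_\theta^i(x)^2\big)^{1/2}\le C2^{-\ell\beta}+C\sum_{m=1}^\ell2^{-m\beta}(s_m+\eta)\le C2^{-\ell\beta}.$$

Off $\mathcal G$, the error is bounded. By (A.3), its contribution to the average over clients is at most $C2^{-2\ell\beta}$. Since $2^{-2\ell\beta}\le J^{-2\beta/d}$, part (a) follows.

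**Proof of (b).** Let $v_{\cdot0}$ be the all-ones vector. Complete it with eigenvectors $v_{\cdot j}$ of $\Gamma$ for $\lambda_j$, $1\le j<N$, normalized so that $N^{-1}\sum_iv_{ij}v_{ij'}=\mathbf 1\{j=j'\}$. Set $\phi_j=N^{-1}\sum_iv_{ij}f^i$. Then

$$f^i=\sum_{j=0}^{N-1}v_{ij}\phi_j,\qquad\|\phi_j\|_\nu^2=\lambda_j\quad(j\ge1).$$

Also $\phi_j\in\mathcal H^\beta(F)$, because $N^{-1}\sum_i|v_{ij}|\le1$.

Apply Lemma A.2 with $m=\ell$ and $K=k+1$. Fix the table at the coefficients of $\Pi_\ell\phi_j/C_0$, $0\le j\le k$, and multiply the outputs by $C_0$. By (A.3), the resulting functions $\psi_0,\dots,\psi_k$ satisfy

$$\|\psi_j-\Pi_\ell\phi_j\|_\nu^2\le C2^{-2\ell\beta}/N.$$

Linearity of $\Pi_\ell$ and orthogonality give

$$\sum_{j=0}^{N-1}\|\phi_j-\Pi_\ell\phi_j\|_\nu^2=\frac1N\sum_i\|f^i-\Pi_\ell f^i\|_\nu^2\le C2^{-2\ell\beta}.$$

Consequently, with no factor depending on $k$,

$$E_0:=\sum_{j=0}^k\|\psi_j-\phi_j\|_\nu^2\le CJ^{-2\beta/d}.$$

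Place $(\psi_j)_+$ and $(-\psi_j)_+$ in the last hidden layer, and return

$$\psi_0+\sum_{j=1}^k\big[\theta_j^+(\psi_j)_++\theta_j^-(-\psi_j)_+\big].$$

Give $\theta_j^\pm$ the law $\mathcal N(0,1)$ under $w$ and the law $\mathcal N(\pm v_{ij},s_j^2)$ under $q^i$, where $s_j^2=(e+n\lambda_j)^{-1}$. Then

$$\frac1N\sum_i\mathrm{KL}(q^i\|w)=\sum_{j=1}^k(\log s_j^{-2}+s_j^2)\le2\sum_{j=1}^k\log(e+n\lambda_j).$$

Using orthogonality again,

$$\frac1N\sum_i\mathbb E_{q^i}\|g_\theta^i\|_\nu^2=E_0+\Delta_k+\sum_{j=1}^ks_j^2\|\psi_j\|_\nu^2\le3E_0+\Delta_k+\frac{2k}n.$$

Finally, $\|\cdot\|_i^2\le\kappa\|\cdot\|_\nu^2$. This proves (b). ∎

## B Proof of Theorems

When the client is fixed, write $g_j=g_\theta^i(x_j^i)$, $\varepsilon_j=\varepsilon_j^i$ and $\xi_j=\varepsilon_j-g_j$. Then

$$-l^i(\theta)=\tfrac12\sum_j(\varepsilon_j^2-\xi_j^2). \tag{B.1}$$

Under the law with density $e^{-l^i(\theta)}$ relative to the truth, the inputs keep their distribution. The $\xi_j$ become independent standard Gaussians, independent of the inputs.

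For every $h^i$ used below, the second admissibility condition follows from (B.1), $0\le u\le1$ and $2xy\le x^2+y^2$. The third follows by differentiating in the values of $g_\theta^i$, using $|u'(t)|\le1$ and $|tu'(t)|\le1$. We verify the first condition each time.

### B.1 Proof of Theorem 1

By convexity,

$$e^{-\gamma t^2/8}\le1-\gamma u(t)\qquad(0\le\gamma\le1). \tag{B.2}$$

**The bound (4).** For $\alpha\in(0,1)$, Gaussian integration and (B.2) give

$$\mathbb Ee^{-\alpha l^i(\theta)}=\Big(\mathbb E_Xe^{-\alpha(1-\alpha)g_\theta^i(X)^2/2}\Big)^n\le e^{-4\alpha(1-\alpha)n\mathsf d_i^2(\theta)}.$$

Thus

$$h^i=4\alpha(1-\alpha)n\mathsf d_i^2-\alpha l^i \tag{B.3}$$

is admissible. Lemma 1 with $\alpha=1/\zeta$ yields

$$\mathcal R\le\frac\zeta{4(\zeta-1)}\Big[\mathcal J^\star+\zeta\frac{C_1H+Z}{Nn}\Big]. \tag{B.4}$$

Take expectations and use (3).

**The first bound in (5).** Since $\mathcal R\le1$, we may assume $\mathcal E\le1/4$. Put $t=\sqrt{\mathcal E}/2\le1/4$ and

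$$h^i=-l^i-\frac t2\sum_j(\varepsilon_j^2-1)+2tn\mathsf d_i^2-\frac{nt^2}4.$$

For a standard Gaussian $\xi$ and a real number $g$, (B.2) gives

$$\mathbb Ee^{-t((\xi+g)^2-1)/2}=\frac{e^{t/2}}{\sqrt{1+t}}\,e^{-tg^2/(2+2t)}\le e^{t^2/4}\big(1-2tu(g)\big).$$

The change of law following (B.1) now shows that $\mathbb Ee^{h^i}\le1$. Apply Lemma 1 and take expectations. Since $\zeta\ge1$ and $\mathbb E(\varepsilon_j^2-1)=0$,

$$2t\,\mathbb E\mathcal R\le\mathcal E+t^2/4.$$

Hence $\mathbb E\mathcal R\le2\sqrt{\mathcal E}$.

**The second bound in (5).** Use (B.3) with $\alpha=1/2$, and write $\mathrm{KL}_i=\mathrm{KL}(\hat q^i\|w^\star)$. If $\mathrm{KL}_i\ge6n$, then

$$\mathbb E_{\hat q^i}h^i\le U^i\le\tfrac12\mathrm{KL}_i+(U^i-3n)_+.$$

Otherwise, Lemma A.1(b) bounds the parameters of $\hat q^i$ by $8B\sqrt n$. Apply Lemma 1 to this client alone, with $B$ replaced by $8B\sqrt n$ and with $w=q^i=\hat q^i$. In both cases,

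$$n\mathbb E_{\hat q^i}\mathsf d_i^2\le\tfrac12\big(\mathbb E_{\hat q^i}l^i+\mathrm{KL}_i\big)+CTL\log(2BFTn)+Z^i+(U^i-3n)_+.$$

The last two terms have bounded expectations. Average over clients and use $\zeta\ge1$ and (3). ∎

### B.2 Proof of Theorem 2

By (4) and $\mathcal R\le1$, it suffices to prove

$$\min\Big\{1,\min_{M\in\mathcal M}\mathcal E_M\Big\}\le C\min\Big\{\rho_{\rm loc},\ \kappa\min_k\rho_k\Big\}. \tag{B.5}$$

For $M\le Nn$, we have $T\le CLM^2$ and hence $H_M\le CM^2\mathcal L$.

For the first branch, assume $\rho_{\rm loc}\le1$ and take

$$J=\Big(\frac n{1+\mathcal L/N}\Big)^{1-a}\in[1,Nn].$$

Let $M$ be the least power of two allowed by Lemma 3(a). Each of $J^{-2\beta/d}$, $J/n$ and $M^2\mathcal L/(Nn)$ is at most $C\rho_{\rm loc}$. If $M\le Nn$, this bounds $\mathcal E_M$. If $M>Nn$, it shows that $1\le C\rho_{\rm loc}$.

Now fix $k$. If $(k+1)\mathcal L>N$, then $\rho_k\ge\rho_{\rm loc}/2$, and the first branch suffices. Otherwise take

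$$J=\Big(\frac{Nn}{(k+1)\mathcal L}\Big)^{1-a}\in[1,Nn],$$

and let $M$ be the least power of two allowed by Lemma 3(b). Then $\mathcal A\le C\kappa\rho_k$, and

$$\frac{M^2\mathcal L}{Nn}\le C\frac{((k+1)J+k^2)\mathcal L}{Nn}\le C\Big[\Big(\frac{(k+1)\mathcal L}{Nn}\Big)^a+\frac kn\Big]\le C\rho_k.$$

The case $M>Nn$ is handled as before. This proves (B.5).

Finally, if $N\ge\log^3(3n)$, then $\mathcal L\le4\log^3N+4\log^3(3n)\le CN$. Thus $\rho_{\rm loc}\le Cn^{-a}$. ∎

### B.3 Proof of Theorem 3

Draw a function from each returned distribution and clip it to $[-F,F]$. By (2), it suffices to bound the averaged squared $L^2$ risk of randomized estimators from below.

Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$, with $|\varphi|\le1$. Divide the clients into $S\le N$ groups, each of size between $N/(2S)$ and $2N/S$. For $J=m^d$, give the clients of group $s$ the function

$$t\sum_{z\in\{0,\dots,m-1\}^d}\omega_{s,z}\,\varphi(mx-z),\qquad\omega_{s,z}\in\{-1,1\},$$

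of the first $d$ coordinates. These functions lie in $\mathcal H^\beta(F)$ if $t\le cm^{-\beta}$.

There are $SJ$ signs, acting on disjoint sets of pairs (client, input). Flipping one sign changes the functions by at least $ct^2/(SJ)$ in averaged squared norm. The KL divergence between the two data laws is at most $4Nnt^2/(SJ)$. If $t^2\le SJ/(4Nn)$, every test between neighboring hypotheses thus has error bounded away from zero. Summing over the signs, as in Assouad's lemma (Tsybakov, 2009, Section 2.7), gives risk at least $ct^2$.

Every configuration has $\Delta_0\le t^2$ and $\operatorname{rank}\Gamma\le\min(S-1,J)$. It belongs to $\mathcal F(\delta)$ if $\min(S-1,J)\le k$ and $t^2\le\delta_{k-1}$, where $\delta_{-1}=\infty$. The minimax risk is therefore at least

$$c\min\Big\{\delta_{k-1},\ J^{-2\beta/d},\ \frac{SJ}{Nn}\Big\}\qquad\text{whenever }\min(S-1,J)\le k. \tag{B.6}$$

Rounding down to a $d$-th power extends this to all real $J\ge1$.

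We use (B.6) twice:

- $S=k+1$ and $J=(Nn/(k+1))^{1-a}$ give $c\min\{\delta_{k-1},((k+1)/(Nn))^a\}$.
- For $k\ge1$, $S=N$ and $J=\min\{k,n^{1-a}\}$ give $c\min\{\delta_{k-1},k/n,n^{-a}\}$.

Put $b_k=k/n+((k+1)/(Nn))^a$. Combining the two bounds, the risk is at least $c\min\{\delta_{k-1},b_k,n^{-a}\}$ for every $0\le k<N$.

Choose the smallest $k$ with $\delta_k\le b_k$. It exists because $\delta_{N-1}=0$. Then $\rho(\delta)\le2b_k$. If $k\ge1$, also $\rho(\delta)\le\delta_{k-1}+b_{k-1}\le2\delta_{k-1}$. Since $\rho(\delta)\le n^{-a}$, the theorem follows. ∎

### B.4 Proof of Theorem 4

Write

$$\bar\varepsilon^i=\frac1n\sum_j\varepsilon_j^i,\qquad\bar g_\theta^i=\frac1n\sum_jg_\theta^i(x_j^i),\qquad\bar g^i=\mathbb E_{\hat q^i}\bar g_\theta^i.$$

**Step 1: optimality in the output bias.** Let the output bias have law $\mathcal N(\mu,\tau^2)$ under $w^\star$ and $\mathcal N(m_i,v_i)$ under $\hat q^i$. Hold all other coordinates fixed. Let $z_i$ be client $i$'s average residual under $\hat q^i$ with this bias omitted, and put $s^2=\zeta/n$.

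By mean-field independence, the part of the client's objective that involves the bias is

$$\frac n2\big[(z_i-m_i)^2+v_i\big]+\zeta\,\mathrm{KL}\big(\mathcal N(m_i,v_i)\|\mathcal N(\mu,\tau^2)\big).$$

Its unique minimizer satisfies

$$z_i-m_i=\frac{s^2(z_i-\mu)}{s^2+\tau^2},\qquad v_i=\frac{s^2\tau^2}{s^2+\tau^2},$$

and its minimum is

$$\frac\zeta2\Big[\frac{(z_i-\mu)^2}{s^2+\tau^2}+\log\Big(1+\frac{\tau^2}{s^2}\Big)\Big].$$

These formulas include $\tau=0$.

Suppose first that $\tau=B$. Then $v_i\ge1/(2n)$. A Gaussian $G$ of variance $v$ satisfies $\mathbb Ee^{-G^2/8}\le(1+v/4)^{-1/2}$, whatever its mean. Integrating over the bias gives

$$\mathcal R\ge1-\Big(1+\frac1{8n}\Big)^{-1/2}\ge\frac1{20n}. \tag{B.7}$$

Suppose instead that $\tau<B$. The sum of the minima then has nonnegative right derivative in $\tau^2$. This means that $N^{-1}\sum_i(z_i-\mu)^2\le s^2+\tau^2$, and so $N^{-1}\sum_i(z_i-m_i)^2\le s^2$. Since $z_i-m_i=\bar\varepsilon^i-\bar g^i$,

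$$\frac2N\sum_i\bar\varepsilon^i\bar g^i\ge\frac1N\sum_i(\bar\varepsilon^i)^2-\frac\zeta n. \tag{B.8}$$

**Step 2: correlation with the noise forces error.** Consider

$$
h_1^i=-l^i+\frac14\sum_ju(g_j)(1+\xi_j^2)-n\mathsf d_i^2,\qquad
h_2^i=-l^i+n\bar\varepsilon^i\bar g_\theta^i-\frac32\sum_jg_j^2.
$$

Use the change of law following (B.1). For $v\in[0,1]$, convexity gives

$$\mathbb Ee^{v(1+\xi^2)/4}\le1-v+v\sqrt2e^{1/4}\le1+v,$$

so $\mathbb Ee^{h_1^i}\le1$. Under the changed law, the conditional expectation of $e^{n\bar\varepsilon^i\bar g_\theta^i}$ given the inputs is $e^{3n(\bar g_\theta^i)^2/2}$. This is at most $e^{3\sum_jg_j^2/2}$, so $\mathbb Ee^{h_2^i}\le1$.

Apply Lemma 1 to both families, obtaining $Z'$ and $Z''$. Set

$$Y=\mathcal R+\mathcal J^\star+\frac{C_1H+Z'+Z''}{Nn}.$$

Then $\mathbb EY\le\mathbb E\mathcal R+2\mathcal E$. Since $\zeta\ge1$, the two applications give

$$
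0\le\frac1{4Nn}\sum_{i,j}\mathbb E_{\hat q^i}\big[u(g_j)(1+\xi_j^2)\big]\le Y,\qquad
\frac1N\sum_i\bar\varepsilon^i\bar g^i\le Y+\frac3{2Nn}\sum_{i,j}\mathbb E_{\hat q^i}g_j^2.
$$

On the event $\max_{i,j}|\varepsilon_j^i|\le K$, inequality (2) implies $g_j^2\le(8+2K^2)u(g_j)(1+\xi_j^2)$. On that event,

$$\frac1N\sum_i\bar\varepsilon^i\bar g^i\le(49+12K^2)Y. \tag{B.9}$$

**Step 3: a fluctuation of the noise.** Let $p_0=\inf_N\mathbb P(\chi_N^2\ge N+2\sqrt N)$. Every term is positive, and the central limit theorem gives a positive limit, so $p_0>0$. Take $K^2=2\log(4Nn/p_0)$. With probability at least $p_0/2$,

$$\sum_in(\bar\varepsilon^i)^2\ge N+2\sqrt N\qquad\text{and}\qquad\max_{i,j}|\varepsilon_j^i|\le K.$$

On this event, the right side of (B.8) is at least $1/(n\sqrt N)$. Either (B.7) holds, or both (B.8) and (B.9) hold. In each case,

$$\mathcal R+Y\ge\frac1{2n\sqrt N(49+12K^2)}.$$

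Since $\mathcal R+Y\ge0$ always and $\mathbb E(\mathcal R+Y)\le2\mathbb E\mathcal R+2\mathcal E$, taking expectations finishes the proof. ∎

### B.5 Proof of Theorem 5

Inequality (B.4) holds at every width. By the definition of $\hat M$, for each $M\in\mathcal M$,

$$\mathcal R_{\hat M}\le\frac\zeta{4(\zeta-1)}\Big[\mathcal J_M^\star+\frac\zeta{Nn}\Big(C_1H_M+\max_{M'\in\mathcal M}Z_{M'}\Big)\Big].$$

The exponential moment bound in Lemma 1 gives $\mathbb E\max_{M'}Z_{M'}\le8\log(2|\mathcal M|)\le CH_M$. By (3), $\mathbb E\mathcal R_{\hat M}\le C\min_M\mathcal E_M$. Now use $\mathcal R_{\hat M}\le1$ and (B.5). ∎

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics*, 48.

Bai, J., Song, Q. and Cheng, G. (2020). Efficient variational inference for sparse deep learning with theoretical guarantee. *NeurIPS*.

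Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Annals of Statistics*, 47.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73.

Cai, T., Chakraborty, A. and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.

Chen, H., Liu, H. et al. (2023). Bayesian personalized federated learning with shared and personalized uncertainty representations. arXiv:2309.15499.

Chen, S., Zheng, Q., Long, Q. and Su, W. J. (2023). Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *JMLR*, 24.

Chérief-Abdellatif, B.-E. (2020). Convergence rates of variational inference in sparse deep learning. *ICML*.

Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli*, 24.

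Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51.

Kim, M. and Hospedales, T. (2025). FedHB: Hierarchical Bayesian federated learning. *JMLR*, 26.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics*, 49.

Koudstaal, M., Yu, D., Kong, D. and Yao, F. (2019). Nonparametric principal subspace regression. arXiv:1910.02866.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53.

Nakada, R. and Imaizumi, M. (2020). Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. *JMLR*, 21.

Ohn, I. and Lin, L. (2024). Adaptive variational Bayes: Optimality, computation and applications. *Annals of Statistics*, 52.

Pentina, A. and Lampert, C. H. (2014). A PAC-Bayesian bound for lifelong learning. *ICML*.

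Ren, J., Madrid Padilla, C. M., Chen, Y. and Madrid Padilla, O. H. (2026). Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.

Riou, C., Alquier, P. and Chérief-Abdellatif, B.-E. (2023). Bayes meets Bernstein at the meta level: An analysis of fast rates in meta-learning with PAC-Bayes. arXiv:2302.11709.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *JASA*, 82.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yan, S. and Yao, F. (2026). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

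Zakerinia, H. and Lampert, C. H. (2025). Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*.

Zhang, X., Li, Y., Li, W., Guo, K. and Shao, Y. (2022). Personalized federated learning via variational Bayesian inference. *ICML*. arXiv:2206.07977.

Zhang, X., Li, W., Shao, Y., Liu, Y., Zhou, K. and Li, Y. (2023). Federated learning via variational Bayesian inference: Personalization, sparsity and clustering. arXiv:2303.04345.
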